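# Tracing the whole path of centers using fast matrix multiplication

Claude

*Autonomous unpublished manuscript*

**Abstract:** The fastest algorithms for linear programming reach the optimum without computing the path of centers. We show how to compute the path itself for a program with $m$ constraints, $n$ variables and a bounded, full-dimensional feasible region. Starting from one approximate center, a deterministic algorithm traces the path to accuracy $\varepsilon$ in $m^{\kappa+o(1)}\log^{O(1)}(1/\varepsilon)$ exact arithmetic operations per halving of the duality gap. Published bounds for matrix multiplication give $\kappa<2.372$, and recent preprints give $\kappa\le 9/4$. For $m=O(n)$ this improves on Vaidya's $O(n^{2.5})$, and the average center costs less than one gradient of the potential function. For $m\ge n^2$ a randomized algorithm costs essentially one product of an $m\times n$ and an $n\times\sqrt m$ matrix per halving. Conversely, multiplying 0–1 matrices of these shapes reduces to tracing the primal-dual path to inverse polynomial accuracy.

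## 1. Introduction

Consider a linear program

$$\max\ c^Tx \quad\text{s.t.}\quad Ax\ge b$$

with $m$ constraints and $n$ variables, whose feasible region is bounded and has interior points. Thus $A$ has rank $n$. Products, quotients and logarithms of vectors are taken entrywise, $\mathbf 1$ is the vector of ones, and $\|\cdot\|$ is the Euclidean norm.

Call $(x,y)$ a *pair* if $s=Ax-b>0$, $y>0$ and $A^Ty=-c$. For each $\mu>0$ exactly one pair has $sy=\mu\mathbf 1$. This is the *center* for $\mu$, and its duality gap is $m\mu$. A pair is an *$\varepsilon$-center* for $\mu$ if

$$\|sy/\mu-\mathbf 1\|\le\varepsilon .$$

Renegar [17] and Vaidya [20] describe the same path by the potential $F(x,\beta)=\sum_i\ln s_i+m\ln(c^Tx-\beta)$. At an $\varepsilon$-center, with $\beta=c^Tx-m\mu$, the gradient of $F$ is $A^T((\mathbf 1-sy/\mu)/s)$, so the Newton decrement is at most $\varepsilon$. For $\varepsilon=1/5$ this puts $F$ within $0.04$ of its maximum [2, section 9.6.3], which is the accuracy maintained in [20].

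These algorithms produce $\Theta(\sqrt m)$ approximate centers each time the gap is halved. Vaidya brought the average cost of a center down to $O(mn)$ operations. He also observed that better matrix multiplication would not lower this cost, since each iteration evaluates the gradient of $F$.

Later algorithms avoid this obstacle by giving up the sequence of centers. Those in [4, 12] follow a reweighted path. Those in [3, 6, 10] bound only the largest entry of $sy/\mu-\mathbf 1$, and allow its Euclidean norm to be of order $\sqrt m$. The recent algorithm of Jiang, Kyng and Zöcklein [9] aims at a constant number of centers per halving. It spends about $m^2$ operations on each even after the necessary inverse is known, so $\sqrt m$ centers would again cost $m^{2.5}$. For dense $A$ we know of no earlier bound below $O(m^{1.5}n)$ per halving for producing the sequence of centers, even with $\varepsilon=1/5$.

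We ask whether the gradients really stand in the way of computing the path itself.

**Tracing problem.** We are given $0<\varepsilon\le1/5$, a $1/5$-center for some $\bar\mu$, and a list of at most $\sqrt m$ numbers in $[\bar\mu/2,\bar\mu]$. The problem is to find an $\varepsilon$-center $(x,y)$ for every number in the list.

Let $\omega(z_1,z_2,z_3)$ be the exponent for multiplying an $m^{z_1}\times m^{z_2}$ matrix by an $m^{z_2}\times m^{z_3}$ matrix. This function is symmetric, monotone, continuous and convex [15]. Put $\omega=\omega(1,1,1)$, which also bounds the exponent of inversion, and let $\alpha$ be the largest $z$ with $\omega(1,z,1)=2$. Throughout, $\delta>0$ is an arbitrary constant, and $\tilde O$ hides powers of $\log(m/\varepsilon)$ and factors depending on $\delta$. We count exact arithmetic operations and comparisons. We do not analyze rounding errors, and claim no bound on bit complexity.

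**Theorem 1.** The tracing problem can be solved deterministically in $\tilde O(m^{\kappa+\delta})$ operations, where
$$\kappa=\max\{\omega,\ (5-\alpha)/2,\ 13/6\}.$$

**Theorem 2.** Let $n=m^d$. A randomized algorithm solves the tracing problem with probability at least $1-\varepsilon/m$ in
$$\tilde O\big(m^{\delta}\,(m^{\omega(1,d,1/2)}+m^{\omega(1,d,d)}+\sqrt m\,n^2)\big)$$
operations.

**Corollary.** Within the bounds of either theorem, one can cover $[\bar\mu/2,\bar\mu]$ by $O(\sqrt m)$ intervals and compute for each a vector polynomial of degree $O(\log(1/\varepsilon))$ whose value at every $\mu$ in the interval is an $\varepsilon$-center for $\mu$.

**Theorem 3.** Let $n\le m$, and let $G$ and $X$ be 0–1 matrices of sizes $m\times n$ and $n\times\lfloor\sqrt m\rfloor$. Then $GX$ can be computed from three instances of the tracing problem with $\varepsilon=m^{-20}$ and $\tilde O(mn+m^{1.5})$ further operations. The linear program has $O(m)$ constraints, $n+2$ variables and entries of $O(\log m)$ bits. If $m+n+2$ variables are allowed, only the primal points $x$ are needed.

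A program with size parameter $L$ requires $O(L)$ halvings [17, 20], and the bounds for its whole path are multiplied accordingly. The two main ranges of $m$ are as follows.

*Nearly square programs.* The bounds $\omega<2.372$ and $\alpha>0.321$ of [1, 21] give $\kappa<2.372$. The bounds $\omega\le9/4$ and $\alpha\ge1/2$ of the preprints [16, 19] give $\kappa\le9/4$. In either case, for $m=O(n)$, the exponent for the whole path equals the best one known for its end point. With the latter bounds a center costs $\tilde O(n^{7/4+\delta})$ operations on average, while a gradient costs about $n^2$.

*Tall programs.* Theorem 2 saves a power of $m$ over $m^{1.5}n$ for every fixed $0<d<1$. For $m\ge n^2$ its first term dominates, and this is the cost of a product of the shape in Theorem 3. For $m\ge n^3$ the equality $\omega(1,1/3,1/2)=3/2$ (see [14, 19]) makes the cost $\tilde O(m^{1.5+\delta})$, essentially the size of the output. Theorem 3 is a reduction, not an unconditional lower bound, and it says nothing about tracing to constant accuracy.

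The algorithms rest on three ideas. First, the centers are computed in order of bisection: the middle one, then the quarter points, and so on. This multiplies the number of steps by only a logarithm, and the journeys at one level become independent of each other. Second, a journey of any length needs only logarithmically many products with a dense vector. It reads the residual $\mu\mathbf 1-sy$ once, and then halves the Euclidean norm of that residual by steps whose data change in few coordinates. Third, at the levels where dense products are numerous they are also independent, so they can be combined into matrix products.

Much of the supporting machinery is borrowed. Lazy updating is due to Karmarkar [11]. Periods, precomputations and the quadratic count of updates come from [20]. Updating on all time scales is from [6], and its binary counter form appears in [13]. Section 3.1 adapts the projection maintenance of [3, 6], which is the origin of the expression for $\kappa$. Section 3.2 detects changing slacks by sketching, as in [4]. The gain from knowing many matrix-vector products in advance is familiar from dynamic algorithms with lookahead [18].

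Section 2 gives the algorithm, and section 3 gives two implementations, which prove Theorems 1 and 2. The Corollary is proved in section 4 and Theorem 3 in section 5.

## 2. A path tracing algorithm

Let $\lambda$ be the least power of two with $\lambda\ge128$ and $\lambda\ge2\log_2(12m/\varepsilon)$. Put

$$\theta=\lambda^{-4},\qquad \rho=\lambda^{-3},\qquad \Lambda=4\lambda^5,\qquad \varepsilon_0=2^{-\lambda/2}.$$

Then $\varepsilon_0\le\min\{\varepsilon,\rho/2,1/(12m)\}$.

For $\varepsilon'\le1/5$, a primal-dual Newton step turns an $\varepsilon'$-center into an $\varepsilon'^2$-center [22, chapter 5]. So $O(\log\lambda)$ steps, each costing $O(m^{\omega(1,d,d)+\delta})$, give an $\varepsilon_0$-center for $\bar\mu$.

We cover $[\bar\mu/2,\bar\mu]$ by $O(1/\rho)=\tilde O(1)$ *stages*, in each of which $\mu$ falls by the factor $1-\rho/4$. It is enough to treat one stage. After scaling $c$ and $y$ and adding numbers to the list, we may assume that the list is

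$$1=\mu_0>\mu_1>\dots>\mu_T=1-\rho/4,\qquad \mu_{k-1}-\mu_k\le1/\sqrt m,\qquad T\le3\sqrt m .$$

We have an $\varepsilon_0$-center for $\mu_0$ and want one for every $\mu_k$.

A *state* consists of a pair $(x,y)$ and a positive vector $\bar s$ that approximates $s$. For a state write

$$D=\operatorname{diag}(\bar s^{-2}),\qquad \sigma=s/\bar s-\mathbf 1,\qquad \tau=y\bar s-\mathbf 1,$$

so that

$$sy=\mathbf 1+\sigma+\tau+\sigma\tau. \tag{1}$$

For an integer $t\ge1$, let $2^{\nu(t)}$ be the largest power of two dividing $t$, and let $t^-=t-2^{\nu(t)}$. Put $\nu(0)=\infty$.

The center for $\mu_k$ is computed by *leg* $k$, which starts from a copy of the final state of leg $k^-$. Leg 0 consists of the given center, with $\bar s=s$, at time 0. For $k\ge1$, leg $k$ takes one step at each of the times $k^-\Lambda+1,\dots,k\Lambda$. These times are divided into $\lambda$ consecutive *runs* of

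$$N=4\cdot2^{\nu(k)}/\theta$$

steps each. Note that $N$ is a power of two, and that each run starts from a state whose time is a multiple of $N$.

At the start of a run we compute the residual $e=\mu_k\mathbf 1-sy$, which is then held fixed during the run. The step at time $t$ has three parts.

1. Set
$$f:=e/N-\sum_u p^u/2^{\nu(u)},$$
where $u$ ranges over the earlier times of this run with $t\le u+2^{\nu(u)}$.
2. Set $g:=f/\bar s$ and $\Delta x:=(A^TDA)^{-1}A^Tg$. Add $\Delta x$ to $x$, and add $\Delta y:=g-DA\Delta x$ to $y$.
3. For each $i$ with $|\sigma_i|>(\lambda-1-\nu(t))\,\theta$, set $p^t_i:=\sigma_i\tau_i$ and then *reset* $\bar s_i:=s_i$. The other entries of $p^t$ are zero.

We call $p^t$ a *debt*. It is the linearization error committed at the indices being reset, and part 1 repays it in equal instalments over the next $2^{\nu(t)}$ steps. The debt from the last time of a run is discarded.

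Since $\nu(t)\le\log_2(T\Lambda)\le\lambda-2$, the tolerance in part 3 lies between $\theta$ and $\rho-\theta$. Part 2 has $A^T\Delta y=0$. The changes it makes in $\sigma$ and $\tau$ have inner product $\Delta x^TA^T\Delta y=0$, so

$$\Delta\sigma+\Delta\tau=f,\qquad \|\Delta\sigma\|\le\|f\|,\qquad\|\Delta\tau\|\le\|f\|. \tag{2}$$

The first of our two lemmas is a version of the Update Lemma of [20] for graded tolerances.

**Update Lemma.** Suppose that $t_0+1,\dots,t_1$ are times of one leg, and that at each such time $t$ we have $\nu(t)<\nu(t_0)$ and $\|f\|\le\eta$. Then at most $((t_1-t_0)\eta/\theta)^2$ distinct indices are reset at these times.

**Run Lemma.** Suppose that a run starts with $\|sy-\mathbf 1\|_\infty\le\rho/2$, and that $\eta=2\|e\|/N$ is at most $\theta$. Then every step of the run has $\|f\|\le\eta$, and $s$ and $y$ stay positive. At the end of the run,
$$\|\mu_k\mathbf 1-sy\|\le\|e\|/2\qquad\text{and}\qquad\|sy-\mathbf 1\|_\infty\le\rho/2 .$$

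Correctness follows by induction on $k$. Leg $k$ starts from an $\varepsilon_0$-center for $\mu_{k^-}$ with $\|sy-\mathbf 1\|_\infty\le\rho/2$. Its first residual has norm at most $\varepsilon_0+2^{\nu(k)}\le2\cdot2^{\nu(k)}$, so $\eta\le\theta$. The Run Lemma therefore applies to all $\lambda$ runs. The final residual has norm at most $2T2^{-\lambda}\le6\sqrt m\,\varepsilon_0^2\le\varepsilon_0\mu_k$, as required.

**Proof of the Update Lemma.** After time $t_0$, every $|\sigma_i|$ is at most the tolerance at $t_0$, and is zero if $t_0=0$. The tolerances at the times $t_0+1,\dots,t_1$ exceed this bound by at least $\theta$. Let $V_i$ be the sum of $|\Delta\sigma_i|$ over part 2 of these steps. If $i$ is reset, then looking at its first reset shows that $V_i>\theta$. By (2) and the triangle inequality, $\|V\|\le(t_1-t_0)\eta$. ■

**Proof of the Run Lemma.** Let the run start from time $t_0$, and mark initial values by a superscript 0. Put $w=\sigma+\tau$ and $q=\sigma\tau$. Part 2 adds $f$ to $w$. A reset leaves $s_iy_i$ unchanged and makes $q_i$ zero, so by (1) part 3 adds $p^t$ to $w$. Hence, after part 2 or part 3 at time $t$,

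$$w=w^0+\frac{t-t_0}{N}\,e+(\text{the unpaid parts of the debts}). \tag{3}$$

We prove by induction over the run that

$$\|f\|\le\eta,\qquad\|\sigma\|_\infty\le\rho,\qquad\|\tau\|_\infty\le2\rho .$$

The last two bounds imply that $s$ and $y$ are positive and that $\|q\|_\infty\le2\rho^2$. They hold initially, because $|\sigma_i|\le\rho-\theta$ and $\tau_i=(s_iy_i-1-\sigma_i)/(1+\sigma_i)$.

Consider an earlier time $u$ of the run. We have $u^-\ge t_0$, so the Update Lemma applies to the times $u^-+1,\dots,u$. It shows that $p^u$ has at most $(2^{\nu(u)}\eta/\theta)^2$ nonzero entries. Each is at most $2\rho^2$ in magnitude, so

$$\|p^u\|/2^{\nu(u)}\le2\rho^2\eta/\theta=2\eta/\lambda^2 .$$

Two times with the same value of $\nu$ differ by at least $2^{\nu+1}$. Thus at most $\lambda$ debts are outstanding at once, and $\|f\|\le\eta/2+2\eta/\lambda\le\eta$. By (2), after part 2 we have $\|\sigma\|_\infty\le(\rho-\theta)+\eta\le\rho$. Part 3 preserves this bound.

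The sum of the first two terms in (3) is $-q^0$ plus a convex combination of $s^0y^0-\mathbf 1$ and $(\mu_k-1)\mathbf 1$. Hence, first after part 2 and then after part 3,

$$\|w\|_\infty\le\rho/2+2\rho^2+2\lambda\rho^2\le\rho .$$

So $\|\tau\|_\infty\le2\rho$, and the induction is complete.

Every $u$ with $t_0<u<t_0+N$ satisfies $u+2^{\nu(u)}\le t_0+N$. After part 2 of the last step all debts have therefore been paid, and $w=w^0+e$. By (1), at that moment

$$sy=\mu_k\mathbf 1+q-q^0 .$$

The final resets do not change $sy$. The entries of $q-q^0$ have magnitude at most $4\rho^2$, which gives $\|sy-\mathbf 1\|_\infty\le\rho/4+4\rho^2\le\rho/2$.

It remains to bound $\|q-q^0\|$. At most $(N\eta/\theta)^2$ indices are reset before the last time, and they contribute at most $4\rho^2N\eta/\theta$. At every other index,

$$|q_i-q_i^0|\le2\rho|\sigma_i-\sigma_i^0|+\rho|\tau_i-\tau_i^0|,$$

so by (2) these indices contribute at most $3\rho N\eta$. Since $N\eta=2\|e\|$, the total is at most $(8\lambda^{-2}+6\lambda^{-3})\|e\|\le\|e\|/2$. ■

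## 3. Counting the arithmetic operations

The *level* of leg $k$ is $\nu(k)$. We process the levels in decreasing order, which is possible because $\nu(k^-)>\nu(k)$. Each level is processed in $\lambda$ *rounds*, the $i$th round consisting of the $i$th run of every leg of that level. There are $\tilde O(1)$ rounds, each with at most $T$ runs. The starting states of all the runs of a round are known when the round begins.

The state after the step at time $t$ has *order* $\nu(t)$. Its *predecessor* is the state of the same leg at time $t^-$, which may be the state from which the leg starts. We use two facts.

- **(a)** There are $\tilde O(\sqrt m/2^j)$ states of order $j$, and none unless $2^j=\tilde O(\sqrt m)$. This holds because the legs of one level occupy disjoint subsets of $\{1,\dots,T\Lambda\}$.
- **(b)** At most $4^j$ indices are reset between a state of order $j$ and its predecessor. This is the Update Lemma with $\eta=\theta$.

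In particular, there are $\tilde O(\sqrt m)$ steps and $\tilde O(m)$ resets in all.

Fix $\chi,z_0\in[0,1]$. Suppose that each state of order $j$ with $4^j\ge m^{z_0}$ is charged for a matrix product with dimensions $m^\chi$, $\min\{4^j,m\}$ and $m^\chi$. Write the middle dimension as $m^z$. By (a), the charges for order $j$ have exponent $(1-z)/2+\omega(\chi,z,\chi)$. This is convex in $z$, so the total charge is

$$\tilde O\big(m^{(1-z_0)/2+\omega(\chi,z_0,\chi)+\delta}+m^{\omega(\chi,1,\chi)+\delta}\big). \tag{4}$$

The constants are uniform, since all exponents may be rounded up to a finite grid depending on $\delta$.

### 3.1. A deterministic implementation

Here we keep $s$, $y$ and $\bar s$ explicitly. Let $M=A(A^TDA)^{-1}A^T$. Part 2 of a step changes $s$ by $Mg$, and the rest of the step takes $\tilde O(m)$ operations. At the end, the $T$ points $x=(A^TA)^{-1}A^T(s+b)$ are recovered together in $O(m^{\omega+\delta})$ operations.

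Put $\bar\alpha=\min\{\alpha,2/3\}$, so that $\kappa=\max\{\omega,(5-\bar\alpha)/2\}$. Let $r$ be the least power of two with $r^2\ge m^{\bar\alpha}$. A state whose time is a multiple of $r$ is a *checkpoint*. By (a) there are $\tilde O(\sqrt m/r)$ checkpoints.

The *base* of a state is the first checkpoint in the sequence consisting of the state, its predecessor, the predecessor of that, and so on. We write $D_0$ and $M_0$ for the matrices at the base. The orders along this sequence increase strictly, so by (b) the matrices $D$ and $D_0$ differ in at most $r^2$ entries.

Divide each run into *periods* of $\min\{r,N\}$ steps. All the steps of a period start from states with the same base. Let $g^0$ be the vector $g$ in the first step of the period.

**Lemma 3.1.1.** The matrices $M$ at all checkpoints can be computed in $\tilde O(m^{\kappa+\delta})$ operations.

**Lemma 3.1.2.** The vectors $M_0g^0$ for all periods can be computed, each before it is needed, in $\tilde O(m^{\kappa+\delta})$ operations.

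**Lemma 3.1.3.** Given $M_0$ and $M_0g^0$, each step of the period takes $\tilde O(m^{1+\bar\alpha+\delta})$ operations.

There are $\tilde O(\sqrt m)$ steps, and $3/2+\bar\alpha\le13/6\le\kappa$. So the three lemmas imply Theorem 1.

The proofs use the Sherman-Morrison-Woodbury formula. Let $D=D'+E\Gamma E^T$, where $E$ consists of the columns of the identity at which $D$ and $D'$ differ, and $\Gamma$ is diagonal. If $M'$ corresponds to $D'$, then

$$M=M'-M'E\,(\Gamma^{-1}+E^TM'E)^{-1}E^TM'. \tag{5}$$

The inverse exists because $A^TDA$ and $A^TD'A$ are nonsingular.

**Proof of Lemma 3.1.1.** At time 0 we compute $M$ directly. The predecessor of any other checkpoint is a checkpoint, and we apply (5) to it. For a checkpoint of order $j$, the matrix $E$ has at most $\min\{4^j,m\}$ columns by (b). The total cost is thus given by (4) with $\chi=1$ and $z_0=\bar\alpha$. ■

**Proof of Lemma 3.1.2.** A period that is not the first of its run starts from its own checkpoint. For such a period we multiply directly in $O(m^2)$ operations.

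For the first period of a run, $g^0=e/(N\bar s)$ is known when the round begins. At that moment we group the runs of the round by their bases. These runs start at distinct times, so each group has at most $r$ members. One product of $M_0$ with an $m\times r$ matrix serves the whole group. It costs $O(m^{2+\delta})$, because $r=O(m^\alpha)$.

Each checkpoint is thus charged $O(m^{2+\delta})$ per round. The total is $\tilde O(m^{2.5+\delta}/r)=\tilde O(m^{(5-\bar\alpha)/2+\delta})$. ■

**Proof of Lemma 3.1.3.** Periods and repayment intervals are dyadic intervals of times. A debt incurred before a period is therefore being repaid either throughout the period or at no time in it. So $g-g^0$ is supported on the indices reset earlier in the period, and by the Update Lemma there are at most $r^2$ of these.

Thus $M_0g=M_0g^0+M_0(g-g^0)$ takes $O(mr^2)$ operations. We then obtain $Mg$ from (5) with $D'=D_0$. This takes $O(mr^2)$ further operations and the inversion of a matrix with at most $r^2$ rows. The inversion costs $O(m^{\bar\alpha\omega+\delta})$, and $\bar\alpha\omega\le1+\bar\alpha$ because $\omega\le5/2$. ■

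### 3.2. A randomized implementation

Here we keep $x$ at every state, but compute all of $s$ and $y$ only at the ends of runs. Randomness serves only to locate the indices that part 3 has to reset. Theorem 2 follows from the next two lemmas, since $mn\le m^{\omega(1,d,d)}$.

**Lemma 3.2.1.** If the indices to be reset are supplied at each step, the algorithm can be carried out within the bound of Theorem 2.

**Lemma 3.2.2.** These indices can be found in $\tilde O(mn)$ operations in total, with probability of failure at most $\varepsilon/m$ over all stages.

**Proof of Lemma 3.2.1.** We store $B=A^TDA$ and $B^{-1}$ at every state, computing them directly at time 0. At a state of order $j$, the matrix $B$ differs from its value at the predecessor by at most $\min\{4^j,m\}$ known terms of rank one. We add these terms by one matrix product. If there are at most $n$ of them, we update $B^{-1}$ by the Sherman-Morrison-Woodbury formula. Otherwise we invert $B$ afresh. The total cost is given by (4) with $\chi=d$ and $z_0=0$, which accounts for the last two terms in Theorem 2.

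At the beginning of a round we compute the vectors $A^Tg$ for the first steps of all its runs, by one product of an $n\times m$ and an $m\times T$ matrix. During a run, $g_i$ and $D_{ii}$ change only when $i$ is reset or a debt at $i$ has been paid off. Call these the *events* of $i$. There are $\tilde O(m)$ events in all, and each changes $A^Tg$ at a cost of $\tilde O(n)$. Given $A^Tg$, the vector $\Delta x$ costs $O(n^2)$.

We record $s_i$ and $y_i$ at the start of the run and at each event of $i$. If $u$ is the time of the latest record, then at time $t$

$$y_i^t=y_i^u+(t-u)g_i-D_{ii}(s_i^t-s_i^u).$$

Since $s_i^t$ is obtained from $x$ in $O(n)$ operations, so is $y_i^t$. This supplies the values needed for resets and debts.

At the end of a round, one product of an $m\times n$ and an $n\times T$ matrix gives the slack vectors of all its runs. The formula above then gives each $y$ in $O(m)$ operations. The work at the beginnings and ends of rounds is $\tilde O(m^{\omega(1,d,1/2)+\delta})$ in total. ■

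Lemma 3.2.2 uses a standard sketch [5, 7], whose short proof we include.

**Lemma 3.2.3.** Let $h\ge1$ and $0<\pi<1$. There is a random matrix $\Pi$ with $O(h\log^3(m/\pi))$ rows and $O(\log^2(m/\pi))$ nonzero entries per column that has the following property. For each fixed $w\in R^m$ with $\|w\|^2\le h\theta^2$, one pass over $\Pi w$ produces a list that, with probability at least $1-\pi$, contains every $i$ with $|w_i|\ge\theta$.

**Proof of Lemma 3.2.2.** For each order $j$, draw $\Pi_j$ from Lemma 3.2.3 with $h=4^j$. A leg with $2^J$ steps keeps the matrices

$$C_j=\Pi_j\operatorname{diag}(\bar s)^{-1}A,\qquad j\le J .$$

At time 0 all these matrices are formed in $\tilde O(mn)$ operations. A leg copies them from the state where it starts in $\tilde O(4^Jn)$ operations, and updates them in $\tilde O(n)$ operations per reset. Its final state has order $J$, so by (a) the total is $\tilde O(mn)$.

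Consider part 3 at a time $t$ with $\nu(t)=j$. Let $Y$ be the set of indices reset strictly between $t^-$ and $t$, so that $|Y|\le4^j$. Let $w$ be the vector $A(x^t-x^{t^-})/\bar s$ with its entries in $Y$ replaced by zeros.

Outside $Y$, the vector $w$ is the change in $\sigma$ since time $t^-$. So $\|w\|\le2^j\theta$ by (2). As in the Update Lemma, an index $i\notin Y$ can need resetting only if $|w_i|>\theta$.

We obtain $\Pi_jw$ from $C_j(x^t-x^{t^-})$ by subtracting the contributions of the indices in $Y$. We then test exactly each index in $Y$ and each index in the list. This takes $\tilde O(4^jn)$ operations, and by (a) the sum over all steps is $\tilde O(mn)$.

Until the first failure, the computation agrees with the deterministic algorithm of section 2, whose vectors $w$ do not depend on the matrices $\Pi_j$. So a union bound applies. We take $\pi$ to be $\varepsilon/m$ divided by the total number of steps in all stages. ■

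**Proof of Lemma 3.2.3.** Label the indices by strings of $\ell=\lceil\log_2m\rceil$ bits. Independently give each index a random sign and one of $\lceil16\ell h\rceil$ random buckets. For each bucket and bit position, form two signed sums of the entries of $w$ in the bucket, one for each value of the bit. The bucket nominates the label that takes, at each position, the bit whose sum is larger in magnitude.

Let $|w_i|\ge\theta$. In each of the $2\ell$ sums of the bucket of $i$, the contribution of the other indices has mean zero and variance at most $\theta^2/(16\ell)$. By Chebyshev's inequality, with probability at least $1/2$ all these contributions are below $\theta/2$ in magnitude. In that case $i$ is nominated. We use $\lceil\log_2(m/\pi)\rceil$ independent repetitions. ■

## 4. Interpolating between the centers

The following standard estimate is used here and in section 5.

**Distance Lemma.** Let $(x,y)$ and $(x',y')$ be pairs such that all entries of $sy$ and $s'y'$ are at least $\mu/2$. Then $\|\ln s-\ln s'\|$ and $\|\ln y-\ln y'\|$ are at most $2\|sy-s'y'\|/\mu$.

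**Proof.** For each $v>0$ there is exactly one pair with $sy=v$, obtained by maximizing $c^Tx+\sum_iv_i\ln s_i$. It depends smoothly on $v$. Let $v$ move along the segment from $sy$ to $s'y'$. Then $\dot s/s+\dot y/y=\dot v/v$ and $\dot s^T\dot y=0$, so

$$\sum_iv_i\big((\dot s_i/s_i)^2+(\dot y_i/y_i)^2\big)=\sum_i\dot v_i^2/v_i .$$

Hence $\|\dot s/s\|$ and $\|\dot y/y\|$ are at most $2\|\dot v\|/\mu$, and integration gives the claim. ■

**Proof of the Corollary.** We use intervals which, after scaling, have the form $I=[1-1/(32\lceil\sqrt m\rceil),\,1]$. Let $\bar s$ be the slack vector of the exact center for 1, and define $\sigma$ and $\tau$ as in section 2. Let $P$ be the orthogonal projection onto the column space of $\operatorname{diag}(\bar s)^{-1}A$.

The points $(x,y)$ with $A^Ty=-c$ correspond affinely to the vectors $f=\sigma+\tau$, through $\sigma=Pf$ and $\tau=f-Pf$. By (1), the equation $sy=\mu\mathbf 1$ becomes

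$$f=(\mu-1)\mathbf 1-Q(f),\qquad\text{where } Q(f)=(Pf)(f-Pf).$$

Also for complex vectors, the Cauchy-Schwarz inequality gives

$$\|Q(f)\|\le\tfrac12\|f\|^2,\qquad\|Q(f)-Q(f')\|\le\tfrac12\|f+f'\|\,\|f-f'\| .$$

So for complex $\mu$ with $|\mu-1|\le1/(4\sqrt m)$, the map $f\mapsto(\mu-1)\mathbf 1-Q(f)$ is a contraction of the ball $\|f\|\le1/2$. Its fixed point $f(\mu)$ is a uniform limit of polynomials in $\mu$, and is therefore analytic. For real $\mu$ it gives the center. By Cauchy's estimates, its Taylor polynomial of degree $\ell$ has error at most $8^{-\ell}$ on $I$.

Compute $8^{-\ell}$-centers at $\ell+1$ equally spaced points of $I$, and interpolate them. By the Distance Lemma, their vectors $f$ have errors $O(8^{-\ell})$. The $i$th Lagrange polynomial for these points has magnitude at most $\binom{\ell}{i}$ on $I$, so interpolation magnifies errors by at most $2^\ell$. Thus the interpolant is within $O(4^{-\ell})$ of $f(\mu)$ throughout $I$.

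The interpolant satisfies $A^Ty=-c$ exactly, being an affine combination of pairs. It is therefore an $\varepsilon$-center for a suitable $\ell=O(\log(1/\varepsilon))$. The $O(\ell\sqrt m)$ centers needed for all the intervals come from $O(\ell)$ instances of the tracing problem. ■

## 5. Matrix multiplication reduces to tracing

We prove Theorem 3, assuming as we may that $m$ exceeds a suitable constant. We first build a planar program whose path passes close to $\lfloor\sqrt m\rfloor$ facets in turn. As in [8], a repeated constraint is used to steer the path. We then tilt the facets so that the path also visits scaled copies of the columns of $X$.

**Proof of Theorem 3.** Let $T=\lfloor\sqrt m\rfloor$ and $Z=8T^2$, and index the columns $X_k$ of $X$ by $J=\{T+1,\dots,2T\}$. The planar program maximizes $\xi$ subject to

$$\xi\ge0,\qquad\zeta\le Z\ \ (\text{repeated }12Z\text{ times}),\qquad\zeta-2j\xi+j^2\ge0\ \ (j\in J).$$

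For $k\in J$, let $h_k\in(0,Z-k^2)$ be the root of

$$\sum_{j\in J}\frac1{h+(j-k)^2}=\frac{12Z}{Z-k^2-h}.$$

There is exactly one root, since the left side decreases from infinity and the right side increases to infinity. Define

$$K_{jk}=\frac1{h_k+(j-k)^2},\qquad\frac1{\mu_k}=2\sum_{j\in J}jK_{jk}-\frac1k .$$

The two displayed conditions say that the gradient of $\xi/\mu_k+\sum_i\ln s_i$ vanishes at $(k,k^2+h_k)$. So this point is the center for $\mu_k$.

Each column of $K$ has sum at least 12, and its off-diagonal entries have sum less than 4. Hence $K_{kk}>8$, so $h_k<1/8$ and the column sum is less than 25. It follows that $24T\le1/\mu_k\le100T$, and all the $\mu_k$ lie within three halvings. By diagonal dominance, the absolute values in each column of $K^{-1}$ have sum at most $1/4$. So the entries of $W=XK^{-1}$ have magnitude at most $1/4$.

Put $\gamma=m^{-5}$. Add variables $z\in R^n$ with $-1\le z_l\le1$, and replace the constraint for $j\in J$ by

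$$\zeta-2j\xi+j^2+2\gamma\,W_j^Tz\ge0,$$

where $W_j$ is column $j$ of $W$. For each row $G_i$ of $G$, add the constraint

$$1+\gamma^2G_iz\ge0. \tag{6}$$

The feasible region is bounded, and there are $O(m)$ constraints.

Consider the interior point $x_k=(k,\ k^2+h_k,\ \gamma X_k)$. The reciprocal slack of constraint $j$ there is $K_{jk}+O(\gamma^2n)$. So the gradient of $\xi/\mu_k+\sum_i\ln s_i$ at $x_k$ has $\xi$-component $O(\gamma^2nT^2)$ and $\zeta$-component $O(\gamma^2nT)$. Its $z$-components are

$$2\gamma\sum_jW_jK_{jk}-2\gamma X_k+O(\gamma^2m)=O(\gamma^2m).$$

These estimates remain true if $h_k$, $\mu_k$ and $W$ are replaced by approximations of $O(\log m)$ bits with errors at most $\gamma^4$. Such approximations take $\tilde O(T^3+nT^2)$ operations, by bisection and ordinary matrix arithmetic.

Start from $y=\mu_k/s$, for which $A^Ty+c$ is $\mu_k$ times the gradient above. Cancel each component by adjusting the multiplier of one of the bounds $\xi\ge0$, $\zeta\le Z$, $z_l\le1$. These bounds have slacks $O(T)$, $O(m)$ and $O(1)$, so the result is an $O(\gamma^2m^3)$-center for $\mu_k$. For the largest $\mu_k$ we compute this pair in $O(mn)$ operations and use it as the starting point.

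Three instances of the tracing problem now give $\gamma^4$-centers for all the $\mu_k$. Apply the Distance Lemma to the slacks $1-z_l$. It shows that the center returned for $\mu_k$ has $z=\gamma X_k+O(\gamma^2m^3)$ entrywise. If $y_i$ is the multiplier of (6), then $\mu_k/y_i=1+\gamma^2G_iz+O(\gamma^4)$. Therefore

$$\gamma^{-3}(\mu_k/y_i-1)=(GX)_{ik}+O(\gamma m^4).$$

The error is $O(1/m)$, so a binary search in $\{0,\dots,n\}$ recovers each entry of $GX$.

For the last assertion of the theorem, replace (6) by a new variable $u_i$ and the constraints $-1\le u_i-G_iz\le1$. Extend $x_k$ by $u=\gamma GX_k$. The gradients of the two new constraints cancel there, so the construction above again gives an $O(\gamma^2m^3)$-center. By the Distance Lemma, the point returned for $\mu_k$ has $u_i/\gamma=(GX)_{ik}+O(\gamma m^4)$. ■
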